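# A Short Proof of Almost Sure Consensus with Sampled Information and Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of both almost sure consensus theorems of Tang, Huang, and Shao for first-order agents with sampled, noisy measurements. The step sizes are square summable but not summable, and the noises are martingale differences with bounded second moments. The topology is fixed or switches deterministically among finitely many digraphs, each containing a spanning tree. Beyond elementary analysis, the proof uses only the convergence of $L^2$-bounded martingales. It does not require the digraphs to be balanced.

## 1. Introduction

Agents that repeatedly average their neighbors' states can agree on a common value without a coordinator. When the measurements are noisy, the agents reduce their step sizes over time, and one must show that the averaging remains strong enough to produce agreement. Tang, Huang, and Shao [1] proved this for sampled-data systems with an arbitrary sampling period. Their Theorem 11 gives almost sure strong consensus on a fixed digraph with a spanning tree. Their Theorem 14 covers switching among finitely many such digraphs, provided that all are balanced.

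The established approach to these results is spectral. Huang and Manton [2] treated the fixed digraph in discrete time by separating the zero eigenvalue of the Laplacian from a stable block. The proof in [1] takes over this decomposition, solves a Lyapunov equation, and applies a convergence lemma for perturbed supermartingales. A second decomposition and Lyapunov function handle switching. Fang et al. [3] obtained a simplification for connected and jointly connected graphs by reducing consensus to the convergence analysis of stochastic approximation. Huang [4] avoided quadratic Lyapunov functions and balance, and proved mean square consensus by developing an ergodic theory for products of stochastic matrices whose weights degenerate.

In this paper, we write each noise-free update as a convex combination of the identity and one of finitely many *fixed* stochastic matrices. A counting argument gives a seminorm in which all of these matrices are contractions. After the tail of the noise series is added to the state, the triangle inequality proves agreement along each sample path. This has three advantages. First, no eigenvalues, changes of coordinates, Lyapunov equations, or convergence theorems of stochastic approximation are needed. Second, one argument covers fixed and switching topologies. Third, the balance condition disappears, a weakening asked for in [1, Remark 15].

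The individual devices are known, and the contribution is their combination. The counting argument is a form of the classical max-min argument for consensus [5]. It is close to the result of Charron-Bost et al. [6] on products of rooted graphs. The seminorm is the construction of Rota and Strang [7]; see Ofir and Morse [8] for seminorms in consensus problems. Absorbing the noise into an auxiliary iterate is standard in stochastic approximation. The closest versions are those of Bravo and Cominetti [9] and Chandak [10], who use an averaged noise sequence and an arbitrary norm. The weights that identify the limit are Kolmogorov's absolute probabilities [11], which are closely related to the limits of backward products used in [4].

We use the following notation. The vector of ones is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and
$$\operatorname{osc}(v)=\max_i v_i-\min_i v_i .$$
A probability vector has nonnegative entries that sum to one. A matrix is stochastic if its rows are probability vectors. The function $\operatorname{osc}$ is a seminorm, and multiplication by a stochastic matrix cannot increase it.

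## 2. Problem Formulation

### 2.1. Graph Theory

Let $\mathscr G_1,\dots,\mathscr G_N$ be weighted digraphs on the nodes $1,\dots,n$. The weight $a^s_{ij}\ge0$ is positive exactly when $(j,i)$ is an edge of $\mathscr G_s$. In that case $j$ is a neighbor of $i$, and agent $i$ can measure the state of agent $j$. The Laplacian $L_s$ is given by
$$(L_sv)_i=\sum_{j}a^s_{ij}(v_i-v_j).$$
A digraph contains a spanning tree if some node, called a root, has a directed path to every other node. The digraph $\mathscr G_s$ is balanced if $\mathbf 1^TL_s=0$.

A deterministic switching signal $\sigma:\{0,1,\dots\}\to\{1,\dots,N\}$ selects the digraph used at each sampling instant. A fixed topology is the case $N=1$.

### 2.2. Consensus Protocols

Let $h>0$ be the sampling period. At time $kh$, agent $i$ observes $x_j(kh)+w_{ij}(kh)$ for each neighbor $j$. With step sizes $a(k)>0$, the closed-loop system of [1] is
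$$\dot x_i(t)=a(k)\sum_j a^{\sigma(k)}_{ij}\bigl(x_j(kh)+w_{ij}(kh)-x_i(kh)\bigr),\qquad t\in[kh,(k+1)h). \tag{1}$$

**Definition 1.** The agents reach *almost sure strong consensus* if, for some real random variable $x^*$, we have $x(t)\to x^*\mathbf 1$ almost surely (a.s.) as $t\to\infty$.

The following assumptions are those of [1].

- **(A1)** $\sum_k a(k)=\infty$ and $\sum_k a^2(k)<\infty$.
- **(A2)** The vectors $w(kh)=(w_{ij}(kh))_{i,j}$ form a martingale difference sequence, and $\sup_kE\|w(kh)\|^2<\infty$.
- **(A3)** Each of $\mathscr G_1,\dots,\mathscr G_N$ contains a spanning tree.

Choose $\tau>0$ such that $\tau\sum_ja^s_{ij}<1$ for all $i$ and $s$, and put
$$P_s=I-\tau L_s,\qquad \theta_k=\frac{h\,a(k)}{\tau}.$$
Each $P_s$ is stochastic, and $(P_sv)_i$ is an average, with strictly positive weights, of the values of $v$ at $i$ and its neighbors in $\mathscr G_s$.

Write $x_k=x(kh)$. Integrating (1) over one period gives
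$$x_{k+1}=B_kx_k+\xi_k,\qquad B_k=(1-\theta_k)I+\theta_kP_{\sigma(k)}, \tag{2}$$
where the $i$th entry of $\xi_k$ is $h\,a(k)\sum_ja^{\sigma(k)}_{ij}w_{ij}(kh)$. By (A1) and (A2), the $\xi_k$ are martingale differences with
$$\sum_kE\|\xi_k\|^2<\infty. \tag{3}$$

The only result that we quote is the $L^2$ martingale convergence theorem [12, Section 12.1]: *if $\eta_k$ are real martingale differences with $\sum_kE\eta_k^2<\infty$, then $\sum_k\eta_k$ converges a.s.* For vectors it is applied to each coordinate.

## 3. Main Results

### 3.1. Time-Varying Topology

We begin with a deterministic lemma, which involves neither the step sizes nor the noises.

**Lemma 2.** *Assume (A3). There are a number $\gamma\in(0,1)$ and a seminorm $p$ on $\mathbb R^n$ such that, for all $v$ and $s$,*
$$\operatorname{osc}(v)\le p(v)\le\gamma^{-n}\operatorname{osc}(v),\qquad p(P_sv)\le\gamma\,p(v). \tag{4}$$

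*Proof.* For $v\in[0,1]^n$, consider the disjoint sets $\{i:v_i=0\}$ and $\{i:v_i=1\}$. Replace $v$ by $P_sv\in[0,1]^n$. A node belongs to one of the new sets only if it and all its neighbors belonged to the corresponding old set. Thus neither set grows. If both old sets are nonempty, one of them omits a root of $\mathscr G_s$. A path from that root enters this set at a node with an outside neighbor, and the set loses that node. The two sets together have at most $n$ nodes, so at least one is empty after any $n$ multiplications.

Let $\mathscr M_m$ be the finite set of all products of $m$ factors from $\{P_1,\dots,P_N\}$, with $\mathscr M_0=\{I\}$. We have shown that $\operatorname{osc}(Mv)<1$ for $M\in\mathscr M_n$ and $v\in[0,1]^n$. By compactness, all these values are at most $\gamma^n$ for some $\gamma\in(0,1)$. Adding a multiple of $\mathbf 1$ and rescaling gives $\operatorname{osc}(Mv)\le\gamma^n\operatorname{osc}(v)$ for every $v\in\mathbb R^n$. Grouping factors in blocks of $n$, we obtain
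$$\operatorname{osc}(Mv)\le\gamma^{m-n}\operatorname{osc}(v),\qquad M\in\mathscr M_m,\ m\ge0. \tag{5}$$

Define
$$p(v)=\sup_{m\ge0}\ \max_{M\in\mathscr M_m}\gamma^{-m}\operatorname{osc}(Mv).$$
The term $m=0$ and (5) give the two bounds on $p(v)$. As a finite-valued supremum of seminorms, $p$ is a seminorm. Finally, $M\in\mathscr M_m$ implies $MP_s\in\mathscr M_{m+1}$, so $p(P_sv)\le\gamma p(v)$. □

**Theorem 3.** *Assume (A1)–(A3). For every sampling period $h>0$, every initial state, and every deterministic switching signal among $\mathscr G_1,\dots,\mathscr G_N$, the agents in (1) reach almost sure strong consensus.*

*Proof.* Since $\theta_k\to0$, there is a $K$ such that $\theta_k\le1$ for $k\ge K$. We consider only these $k$. Then $B_k$ is stochastic, and (4) gives
$$p(B_kv)\le(1-c\theta_k)\,p(v),\qquad c=1-\gamma. \tag{6}$$

*Step 1: the states approach one another.* By (3), the series $\sum_k\xi_k$ converges a.s. Fix a sample path on which it converges, and put
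$$r_k=\sum_{j\ge k}\xi_j,\qquad z_k=x_k+r_k .$$
Then $r_k\to0$, so $p(r_k)\to0$. By (2),
$$z_{k+1}=B_kx_k+r_k=B_kz_k+\theta_k\bigl(r_k-P_{\sigma(k)}r_k\bigr).$$
Hence (4) and (6) give
$$p(z_{k+1})\le(1-c\theta_k)\,p(z_k)+2\theta_k\,p(r_k).$$
Let $\varepsilon>0$. For all large $k$ we have $2p(r_k)\le c\varepsilon$, and therefore
$$p(z_{k+1})-\varepsilon\le(1-c\theta_k)\bigl(p(z_k)-\varepsilon\bigr).$$
The factors $1-c\theta_k$ lie in $(0,1)$, and their product tends to zero because $\sum_k\theta_k=\infty$. Thus $\limsup_kp(z_k)\le\varepsilon$. Since $\varepsilon$ is arbitrary,
$$\operatorname{osc}(x_k)\le p(z_k)+p(r_k)\to0. \tag{7}$$

*Step 2: a weighted average converges.* For $m>k$, the first row of $B_{m-1}\cdots B_k$ is a probability vector. By a diagonal argument, there is a sequence of values $m\to\infty$ along which this row converges for every $k\ge K$. Denote the limit by $\pi_k^T$. The $\pi_k$ are deterministic probability vectors, and $\pi_{k+1}^TB_k=\pi_k^T$. By (2),
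$$\pi_k^Tx_k=\pi_K^Tx_K+\sum_{j=K}^{k-1}\pi_{j+1}^T\xi_j .$$
The summands are martingale differences with $|\pi_{j+1}^T\xi_j|\le\|\xi_j\|$. By (3), $\pi_k^Tx_k$ converges a.s. to a real random variable $x^*$.

Every entry of $x_k$ lies within $\operatorname{osc}(x_k)$ of $\pi_k^Tx_k$, so (7) yields $x_k\to x^*\mathbf 1$ a.s. For $t\in[kh,(k+1)h]$, the state $x(t)$ lies on the segment joining $x_k$ and $x_{k+1}$. Therefore $x(t)\to x^*\mathbf 1$ a.s. □

*Remark 4.* Theorem 14 of [1] is the case of Theorem 3 in which every digraph is balanced. In that case one may simply take $\pi_k=\mathbf 1/n$. The proof then also allows $\sigma(k)$ to depend on the noises before time $kh$, since the $\xi_k$ remain martingale differences satisfying (3). Without balance, Step 2 uses the assumption that $\sigma$ is deterministic.

### 3.2. Fixed Topology

The fixed case needs no further argument. The next statement contains Theorem 11 of [1] and its noise-free counterpart, Theorem 7 of [1].

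**Corollary 5.** *Suppose that the topology is fixed and contains a spanning tree, and let $h>0$.*

*(i) Under (A1) and (A2), the agents reach almost sure strong consensus.*

*(ii) If there is no noise, $a(k)\to0$, and $\sum_ka(k)=\infty$, then all states converge to a common limit.*

*Proof.* Part (i) is Theorem 3 with $N=1$. In the proof of that theorem, square summability is used only to obtain $\theta_k\to0$ and (3). Both hold in (ii), where $\xi_k=0$. □

*Remark 6.* The proof of Theorem 11 in [1] quotes six results. The table shows what takes their place here.

| Result quoted in [1] | In the present proof |
|---|---|
| Spectrum of the Laplacian (Lemma 1) | The count of zeros and ones in Lemma 2 |
| Block decomposition (Lemma 5) | Not needed |
| Lyapunov's matrix theorem | The formula defining $p$ |
| Perturbed supermartingale lemma (Lemma 9) | The triangle inequality in Step 1 |
| Criterion for a common limit (Lemma 10) | Step 2 |
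| Martingale convergence theorem | Retained |

Some form of Step 2 is necessary, although it is not carried out in [1]. For general sequences, vanishing disagreement does not imply convergence, as $x_k=(-1)^k\mathbf 1$ shows. The appeal to Lemma 10 in [1] therefore has to be supported by the convergence of a weighted average. For a fixed topology, this follows from equation (12) of that paper.

## 4. Example

The following example illustrates Lemma 2 for a pair of unbalanced digraphs.

*Example 7.* Take three agents. Let $\mathscr G_1$ be the path $1\to2\to3$ and $\mathscr G_2$ the path $3\to2\to1$, both with unit weights, and let $\tau=1/2$. The matrix $P_1$ sends $(1,0,0)^T$ to $(1,\tfrac12,0)^T$, so $\operatorname{osc}$ itself need not decrease in one step.

Put $\alpha=v_1-v_2$ and $\beta=v_2-v_3$. The two matrices act by
$$P_1:(\alpha,\beta)\mapsto\Bigl(\frac\alpha2,\frac{\alpha+\beta}2\Bigr),\qquad P_2:(\alpha,\beta)\mapsto\Bigl(\frac{\alpha+\beta}2,\frac\beta2\Bigr).$$
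Consider the seminorm
$$p(v)=\max\Bigl\{|\alpha+\beta|,\ \tfrac32|\alpha|,\ \tfrac32|\beta|\Bigr\}.$$
After $P_1$ is applied, its three terms are at most $\frac56p(v)$, $\frac12p(v)$, and $\frac34p(v)$, respectively. The case of $P_2$ is symmetric. Since also $\operatorname{osc}\le p\le\frac32\operatorname{osc}$, this seminorm satisfies (4) with $\gamma=5/6$.

Neither digraph is balanced, so Theorem 14 of [1] does not apply. Under (A1) and (A2), Theorem 3 gives almost sure strong consensus for every deterministic switching signal and every sampling period.

## 5. Conclusion

Both almost sure consensus theorems of [1] follow from one contraction lemma and two applications of martingale convergence. Under the same assumptions on the step sizes and noises, the argument covers deterministic switching among any finite family of digraphs with spanning trees, balanced or not. The sampling period only rescales $\theta_k$ and $\xi_k$, which explains why it does not appear in the convergence conditions. Topologies that are only jointly connected, as in [3, 4], are not treated here.
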